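\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sd}{\mathbin{\triangle}}
\title{A Short Proof of the Unlikelihood of D-Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint-based causal discovery rules out an edge by finding a set of nodes that d-separates its endpoints. Feigenbaum et al.\ showed that such sets are rare in a random DAG, by bounding the probability of d-separation for sets with i.i.d.\ membership, for all small sets at once, and for uniformly random sets of a fixed size. We derive all three bounds, with their original constants, from one identity: the probability that two independently sampled sets are disjoint. Each derivation takes a few lines and invokes no outside result. The argument also gives a symmetric form of the third bound, which decays exponentially in cases where the original exceeds $1$.
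\end{abstract}

\section{Introduction}

A constraint-based method learns a causal graph by asking an oracle whether two nodes are {\it d-separated} by a {\it conditioning set}. Its cost depends on how hard it is to come across a set for which the answer is yes. The main result of Feigenbaum et al.\ \cite{source} is that such sets are rare in a dense random directed acyclic graph (DAG). It consists of three bounds, their Theorems 2--4.\footnote{Numbering and comparisons refer to the arXiv version of \cite{source}.}

In this paper, we give a shorter and self-contained proof. The original passes through four lemmas, an auxiliary notion called pseudoseparation, and a different probabilistic tool for each bound. We compute the probability that two random sets are disjoint, three times:
\begin{enumerate}
\item[(1)] For a conditioning set with i.i.d.\ membership, the original sums over graphs and evaluates the moment generating functions of two binomial path counts. We reveal the graph and the set together, node by node, and the bound is a product of probabilities.
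\item[(2)] For small conditioning sets, the original cites the Chernoff bound. We toss one fair coin per node, which also gives a slightly better exponent.
\item[(3)] For a conditioning set of fixed size, the original cites Hoeffding's comparison of the hypergeometric and binomial distributions \cite{hoeffding}. We only need that, when drawing without replacement, a miss does not lower the chance of a hit on the next draw.
\end{enumerate}

Section \ref{sec:related} credits earlier work, and Section \ref{sec:setup} sets up the model. The whole proof is in Section \ref{sec:bounds}. Section \ref{sec:algorithms} recovers the consequences for the PC and UniformSGS Algorithms, and Section \ref{sec:conclusion} concludes.

\subsection{Related Work}\label{sec:related}

The model and the three bounds are due to Feigenbaum et al.\ \cite{source}, whose proof is the only earlier one we know. We keep two of their ideas. The first is to look only at paths of length $2$, which is our Lemma \ref{lem:paths}. The second is the count of such paths that opens the proof of Theorem \ref{thm:fixed}. For background on d-separation see Pearl \cite{pearl}, and for the PC Algorithm see Spirtes and Glymour \cite{pc}. In a different direction, Franquesa Mon\'es, Zhang and Uhler \cite{fzu} bound the number of oracle calls needed for causal discovery in terms of the cliques of the essential graph.

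The probabilistic devices also have precedents. Testing a random set against an auxiliary sample, and evaluating the outcome in two ways, is the method by which Impagliazzo and Kabanets \cite{ik} prove concentration bounds. Comparing draws with and without replacement on a fixed set underlies Chv\'atal's estimate of the hypergeometric tail \cite{chvatal}. Mulzer \cite{mulzer} surveys both. Our contribution is the reduction of all three d-separation bounds to identity \eqref{eq:disjoint} below, with no parameter to optimize, together with Corollary \ref{cor:symmetric}.

\section{Setup and Definitions}\label{sec:setup}

Fix $n\geq 3$ and $0<p_1<1$. The random DAG $G$ has nodes $V=\{v_1,\ldots,v_n\}$, and contains each edge $v_k\to v_l$ with $k<l$ independently with probability $p_1$. Fix $i<j$, and split $U=V-\{v_i,v_j\}$ into
\[
A=\{v_k\in U:k<j\},\qquad B=\{v_k\in U:k>j\}.
\]
We write
\[
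a=|A|=j-2,\qquad b=|B|=n-j,\qquad N=a+b=n-2,\qquad q=p_1^2.
\]
Paths are simple and may traverse edges in either direction.

\begin{definition}[D-separation]
An interior node of a path is a {\it collider} if both of its edges on the path point into it, and a {\it noncollider} otherwise. A set $Z\subseteq U$ {\it blocks} the path if some noncollider lies in $Z$, or if some collider lies outside $Z$ together with all its descendants. We say that $Z$ {\it separates} if it blocks every path between $v_i$ and $v_j$.
\end{definition}

\begin{definition}[Sample]
An {\it $x$-sample} of a finite set is a random subset that contains each element independently with probability $x$.
\end{definition}

Random conditioning sets are always chosen independently of $G$.

\section{Bounds on the Probability of D-Separation}\label{sec:bounds}

Informally, a separating set has to agree with $A$ on every common neighbor of $v_i$ and $v_j$, and the common neighbors are a random sample. As in \cite{source}, all probabilities in this section are {\bf conditional on $v_i$ and $v_j$ being nonadjacent}. This conditioning does not affect the other edges.

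\subsection{Preliminaries}

Let $X$ and $Y$ be an $x$-sample and an independent $y$-sample of an $m$-element set. Each element lies in both with probability $xy$, independently of the others, so
\begin{equation}\label{eq:disjoint}
\Prob(X\cap Y=\emptyset)=(1-xy)^m.
\end{equation}

Let $C$ be the set of nodes adjacent to both $v_i$ and $v_j$. Each node of $U$ needs its own two edges in order to belong to $C$, so $C$ is a $q$-sample of $U$.

\begin{lemma}\label{lem:paths}
If $Z$ separates, then $C$ is disjoint from $Z\sd A=(A-Z)\cup(B\cap Z)$.
\end{lemma}
\begin{proof}
For $v\in C$, the path $v_i-v-v_j$ must be blocked. If $v\in A$, then $v\to v_j$, so $v$ is a noncollider and $v\in Z$. If $v\in B$, then $v$ is a collider, so $v\notin Z$.
\end{proof}

\subsection{Bounds}

The first bound can be read off node by node.

\begin{theorem}[Theorem 2 of \cite{source}]\label{thm:iid}
Let $0<p_2<1$, and let $Z$ be a $p_2$-sample of $U$. Then
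\[
\Prob(Z\text{ separates})\leq\bigl(1-(1-p_2)p_1^2\bigr)^{j-2}\bigl(1-p_2p_1^2\bigr)^{n-j}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:paths}, $C$ must miss $A-Z$, a $(1-p_2)$-sample of $A$, and also $B\cap Z$, a $p_2$-sample of $B$. These two events are independent, and \eqref{eq:disjoint} gives their probabilities.
\end{proof}

The second bound has no random conditioning set, so we supply a random set of our own.

\begin{theorem}[Theorem 3 of \cite{source}]\label{thm:small}
Let $s=p_1^2(j-2)/2$. Then
\[
\Prob(\text{some set of size at most $s$ separates})\leq(2/e)^s\leq e^{-p_1^2(j-2)/8}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:paths}, every separating set contains $X=C\cap A$. Let $T$ be an independent $\frac12$-sample of $A$. Given $X$, the set $T$ misses it with probability $2^{-|X|}$. Hence, by \eqref{eq:disjoint},
\begin{equation}\label{eq:coins}
2^{-s}\,\Prob(|X|\leq s)\leq\Prob(X\cap T=\emptyset)=(1-q/2)^a\leq e^{-s}.
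\end{equation}
Finally, $2/e<e^{-1/4}$ because $2^4<e^3$.
\end{proof}

For the third bound we again supply a random set, and condition in both orders.

\begin{theorem}[Theorem 4 of \cite{source}]\label{thm:fixed}
Let $\alpha\in\{0,\ldots,n-2\}$, and let $Z$ be a uniformly random $\alpha$-element subset of $U$. Then
\[
\Prob(Z\text{ separates})\leq(1-p_1^2)^{j-2-\alpha}\Bigl(1-p_1^2(2-p_1^2)\frac{\alpha}{n-2}\Bigr)^{n-j}.
\]
\end{theorem}
\begin{proof}
Put $\rho=\alpha/N$ and $r=q(2-q)$, so that $1-r=(1-q)^2$. Let $T$ be an independent $r$-sample of $B$. Since $|A-Z|=a-\alpha+|B\cap Z|$, Lemma \ref{lem:paths} gives
\begin{align*}
\Prob(Z\text{ separates}\mid Z)\leq(1-q)^{|Z\sd A|}
&=(1-q)^{a-\alpha}(1-r)^{|B\cap Z|}\\
&=(1-q)^{a-\alpha}\,\Prob(Z\cap T=\emptyset\mid Z).
\end{align*}
After averaging over $Z$, it remains to show that $\Prob(Z\cap T=\emptyset)\leq(1-r\rho)^b$.

Fix $T$ and inspect its nodes in turn. If the first $l$ lie outside $Z$, the next lies in $Z$ with probability $\alpha/(N-l)\geq\rho$. So $Z$ is no more likely to miss $T$ than an independent $\rho$-sample of $B$ is. Now average over $T$ and apply \eqref{eq:disjoint}.
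\end{proof}

This completes the proof of the three bounds. A single edge cannot be blocked, so multiplying any of them by $1-p_1$ bounds the corresponding unconditional probability.

The bound of Theorem \ref{thm:fixed} need not decay: for $j=2$, $\alpha=N/2$ and $q=0.9$, it equals $(0.505\sqrt{10})^N>1$. A symmetry of the proof yields a bound that is at most $1$, and that decays exponentially for fixed $p_1$ whenever $\alpha/N$ stays away from $0$ and $1$.

\begin{corollary}\label{cor:symmetric}
With $Z$, $\rho$ and $r$ as above,
\[
\Prob(Z\text{ separates})\leq\bigl(1-r(1-\rho)\bigr)^{a/2}(1-r\rho)^{b/2}.
\]
\end{corollary}
\begin{proof}
We bounded the probability by $\mathbb{E}[(1-q)^{|Z\sd A|}]$, and bounded this by $(1-q)^{a-\alpha}(1-r\rho)^b$ using only that $A$ and $B$ partition $U$. Now $Z\sd A=(U-Z)\sd B$, and $U-Z$ is uniform of size $N-\alpha$. So the same expectation is also at most $(1-q)^{\alpha-a}(1-r(1-\rho))^a$. Take the geometric mean of the two bounds.
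\end{proof}

\section{Analysis of Constraint-Based Methods}\label{sec:algorithms}

For completeness, we recover the performance results of \cite{source}, following the deductions made there. We give explicit quantities where that paper writes $O(e^{-|V|})$ and $\Theta(e^{|V|})$. Its proofs use these symbols for $e^{-\Omega(n)}$ and $e^{\Theta(n)}$, with $p_1$ bounded below by a constant $c>0$.

\subsection{Precision and the Algorithms}

The methods considered start from the complete undirected graph, and delete an edge when the oracle confirms a set that d-separates its endpoints. The {\it precision} on $v_i,v_j$ is the probability that their edge is deleted, given that they are nonadjacent in $G$. For this pair, PC tries the subsets of $U$ of size at most $C_{\max}\in\mathbb{N}\cup\{\infty\}$ that lie in the current neighborhood of $v_i$ or in that of $v_j$. UniformSGS tries all $2^N$ subsets of $U$ in uniformly random order. Both stop at the first success.

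\subsection{Performance}

\begin{theorem}[Corollary 4 and Theorem 6 of \cite{source}]\label{thm:pc}
Let $0<\delta_1,\delta_2<1$, and put $t_1=p_1^2(\delta_1n-2)/2$ and $t_2=p_1(\delta_2n-2)/2$.
\begin{enumerate}
\item[(i)] If $j>\delta_1n$, a method that only tries sets of size less than $t_1$ has precision at most $e^{-t_1/4}$. This includes PC with $C_{\max}<t_1$.
\item[(ii)] If $C_{\max}>t_2$, then given that $v_i$ and $v_j$ are adjacent, PC tries between $2^{t_2}$ and $2^N$ sets for this pair with probability at least $1-e^{-p_1N/8}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{thm:small}, since $t_1<s$. For (ii), the neighbors of $v_j$ in $U$ form a $p_1$-sample. By \eqref{eq:coins} with $p_1,N$ in place of $q,a$, there are more than $p_1N/2>t_2$ of them with probability at least $1-e^{-p_1N/8}$. Edges of $G$ are never deleted and no set separates, so PC then tries every subset of any $\lceil t_2\rceil$ of these neighbors.
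\end{proof}

Choosing $\delta_2=c\delta_1$ gives $t_2<t_1$, so every value of $C_{\max}$ falls under (i) or (ii). This is the dichotomy between low precision and exponential time in \cite[Corollary 5]{source}.

\begin{theorem}[Theorem 7 of \cite{source}]\label{thm:sgs}
Given that $v_i$ and $v_j$ are nonadjacent, the expected number of oracle calls that UniformSGS makes for this pair is at least
\[
L=\frac{2^N-(2-p_1^2)^N}{(2-p_1^2)^N+1}.
\]
Unconditionally, it is at least $p_12^N+(1-p_1)L$.
\end{theorem}
\begin{proof}
Let $D$ be the number of separating sets. Given $G$, each of the other sets precedes all of them with probability $1/(D+1)$. The expected number of failed calls is therefore $(2^N-D)/(D+1)$, a convex decreasing function of $D$. Given nonadjacency, Theorem \ref{thm:iid} with $p_2=\frac12$ shows that $\mathbb{E}[D]\leq(2-q)^N$, so Jensen's inequality gives the bound $L$. For an adjacent pair, all $2^N$ sets are tried.
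\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the three bounds of Feigenbaum et al.\ from one fact about paths of length $2$ and the formula $(1-xy)^m$ for the probability that two samples are disjoint. The first bound uses the formula directly, and each of the other two uses it with one auxiliary sample. The constants are preserved or improved, so the consequences for PC and UniformSGS hold unchanged.

\end{document}
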